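\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[left=2cm,right=2cm,top=.8in,bottom=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Rmax}{R^*_{\max}}
\newcommand{\Ravg}{R^*_{\mathrm{avg}}}
\newcommand{\pf}{\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

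\begin{document}

\title{Secure Aggregation over General Networks with Pairwise Keys: Covering Bounds and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological secure aggregation, each of $K$ users broadcasts to its neighbors in a graph and must learn the sum of their inputs and nothing more. With independent pairwise keys, it is known to be optimal on rings of at least five users to mask the input separately for each neighbor. On a general network, this method has rate equal to the degree. We show that far less often suffices for long inputs, and we bound the optimal rate on both sides by a covering linear program on the two-hop neighborhood of a user.

In the one-shot model without collusion, every network of minimum degree at least $2$ admits average rate $(1+o(1))\sqrt K$, and some networks require $(1-o(1))\sqrt{K/2}$. Every $d$-regular network admits rate $K/d+1$ for all users. For random networks of mean degree $K^\sigma$, we determine the optimal rate up to a factor $1+o(1)$ for every $\sigma\in(0,1)$ other than the transition points $1/3,2/5,3/7,\ldots$

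We also treat the two-round model without relaying, with $D\ge1$ dropouts, coalitions of $T$ users, and minimum degree at least $2D+T$. Whenever $D$ is a constant fraction of the maximum degree, the linear program gives the optimal rate of \textit{every} such network up to a constant factor. Our schemes are linear and perfectly secure, and our converses cover nonlinear schemes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized federated learning, users repeatedly average their models with those of their neighbors in a communication graph. Since a model can reveal the data on which it was trained, the averaging is protected by secure aggregation (SA), in which inputs are hidden by masks that cancel in the sum~\cite{bonawitz}.

Information-theoretic SA asks how much communication perfect security requires. For a single sum, the answer is known in many settings. Zhao and Sun~\cite{zhaosun} found the optimal rates for a server facing dropouts and collusion, and Li \textit{et al.}~\cite{lidrop} did so for a fully connected network without a server. Both works allow arbitrarily correlated keys. Wan \textit{et al.}~\cite{wan} found the optimal rates for a server facing dropouts when the keys are independent and shared by groups of a fixed size, which includes pairwise keys.

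Topological SA (TSA)~\cite{regular} involves $K$ overlapping sums, one per neighborhood, and one broadcast must serve all the sums that contain the sender's input. A trusted key server makes this easy: it gives each user a pad and the sum of its neighbors' pads, and rate $1$ suffices. Zhang, Yu, Li, Zhao and Caire~\cite{ring} asked what happens when the server is replaced by independent pairwise keys. They showed that a ring needs rate $1$ for $K=3,4$ and rate $2$ for $K\ge5$, and they left other sparse graphs and user dropouts open. For $K\ge5$, their scheme sends one masked copy of the input per neighbor. This works on any graph, but it has rate $\Theta(K)$ on a dense one.

\textbf{Contribution.}
We give a scheme and a converse for general graphs, both expressed through one quantity. A user places weights on other users so that the closed neighborhood of each of its neighbors retains weight $1$ after a prescribed number of deletions. The quantity is the least total weight.
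\begin{itemize}
\item In the model of~\cite{ring}, the worst-case average rate over $K$-user networks of minimum degree at least $2$ is $\Theta(\sqrt K)$ (Theorem~\ref{thm:sqrt}). This is the worst-case price of removing the key server.
\item In the same model, we find the asymptotically optimal rate of random networks at all polynomial densities outside a sequence of transition points (Theorem~\ref{thm:random}). Beyond degree about $\sqrt K$, adding links \textit{lowers} the rate. Almost every graph has optimal rate between $2-o(1)$ and $3+o(1)$.
\item In the two-round dropout model of~\cite{zhaosun,lidrop}, transferred to graphs of minimum degree at least $2D+T$, we determine the optimal rate of every network up to a constant factor when the number $D$ of dropouts is proportional to the maximum degree (Theorem~\ref{thm:drop}). Here $T$ is the coalition size. No symmetry, girth or randomness assumption is needed.
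\end{itemize}

The scheme uses several known tools: packed secret sharing~\cite{fy}, whose shares are added as in~\cite{light,swift}; the Cauchy--Vandermonde structure of cross subspace alignment~\cite{csa}; and Vandermonde randomness extraction~\cite{dn}. The new step is to reuse one sharing of an input for all of its receivers, even when different users choose different shareholders and share sizes. The converse starts from the chain-rule argument of~\cite[Sec.~IV]{wan}. To make it match the scheme on asymmetric networks, we use the Shapley value~\cite{shapley} and the minimum-norm base~\cite{fujishige} of a supermodular information function.

\emph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $t^+=\max\{t,0\}$ and $X_\Ac=(X_h)_{h\in\Ac}$. For a nonnegative vector $x$, $x(\Ac)=\sum_{h\in\Ac}x_h$ and $|x|$ is the sum of all entries. Entropies are in $q$-ary units.

\section{Problem Statement}
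\label{sec:problem}

The network is a simple undirected graph on $[K]$, $K\ge3$. User $k$ has neighbor set $\Nc_k$, degree $d_k$ and closed neighborhood $\Nb_k=\Nc_k\cup\{k\}$. The minimum and maximum degrees are $\delta$ and $\Delta$. The inputs $W_1,\ldots,W_K$ are independent and uniform on $\FF_q^L$. The field is arbitrary, and the scheme may choose $L$. At most $D\ge0$ users drop out, and a coalition has at most $T$ members, so $T=1$ means no collusion. Throughout the paper we assume
\begin{equation}
\label{eq:standing}
1\le T\le K-2,\qquad \delta\ge\max\{2,\,2D+T\}.
\end{equation}

\textbf{Pairwise key model.}
Every two users $i,j$, adjacent or not, share a finite-valued key $S_{i,j}=S_{j,i}$ of unrestricted size. The $\binom K2$ keys and the $K$ inputs are mutually independent. User $i$ holds $Z_i=(S_{i,j})_{j\ne i}$.

\textbf{Communication protocol.}
In the first round, user $i$ broadcasts a function $X_i$ of $(W_i,Z_i)$ to its neighbors. The set $\Uc_1$ of users who complete this round is announced. Each $i\in\Uc_1$ then broadcasts a function $Y_i^{\Uc_1}$ of $(W_i,Z_i)$, and a set $\Uc_2\subseteq\Uc_1$ with $|\Uc_2|\ge K-D$ completes the second round. As in~\cite{lidrop}, users do not relay what they have received. Let $\Sigma_k=\sum_{i\in\Nc_k\cap\Uc_1}W_i$. For all such $\Uc_1,\Uc_2$, we require
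\begin{equation}
\label{eq:recovery}
H\big(\Sigma_k\,\big|\,X_{\Nc_k\cap\Uc_1},Y^{\Uc_1}_{\Nc_k\cap\Uc_2},W_k,Z_k\big)=0,\qquad k\in\Uc_2.
\end{equation}

\textbf{Security model.}
Users follow the protocol. A coalition may learn only the sums of its members, even if it overhears the whole network, including late first-round messages. For all $|\Uc_1|\ge K-D$ and $|\Cc|\le T$, we require
\begin{equation}
\label{eq:security}
I\big(X_{[K]},Y^{\Uc_1}_{\Uc_1};W_{[K]}\,\big|\,\Sigma_\Cc,W_\Cc,Z_\Cc\big)=0.
\end{equation}
Users outside $\Cc$ are called honest.

The rate of user $i$ is $R_i=\max_{\Uc_1\ni i}H(X_i,Y_i^{\Uc_1})/L$. We write $\Rmax$ and $\Ravg$ for the infima of $\max_iR_i$ and $\frac1K\sum_iR_i$ over all schemes.

\begin{remark}[One-Shot Model]
\label{rmk:oneshot}
For $(D,T)=(0,1)$, the two messages merge into one, which we call $X_i$. This is the problem of~\cite{ring}, except that~\cite{ring} imposes only the weaker condition
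\begin{equation}
\label{eq:weak}
I(X_{\Nc_k};W_{\Nc_k}\,|\,\Sigma_k,W_k,Z_k)=0,\qquad k\in[K].
\end{equation}
Our schemes satisfy \eqref{eq:security} and our one-shot converse uses only \eqref{eq:weak}. All one-shot results therefore hold under either condition.
\end{remark}

\section{Main Results}
\label{sec:main}

For a user $i$ and an integer $1\le m\le\delta$, define the covering number
\begin{equation}
\label{eq:tau}
\tau_i(m)=\min\Big\{|x| :\ x\in\mathbb R_{\ge0}^{[K]\setminus\{i\}},\ \ x(\Nb_k\setminus\Ac)\ge1\ \text{ whenever } k\in\Nc_i,\ i\in\Ac,\ |\Ac|\le m\Big\},
\end{equation}
and let $\tau(m)=\max_i\tau_i(m)$. The number $\tau_i(m)$ is nondecreasing in $m$ and depends only on the two-hop neighborhood of $i$. It is computable in polynomial time, since a violated constraint can be found by sorting.

\begin{theorem}[Covering Bounds]
\label{thm:cover}
Consider any network satisfying \eqref{eq:standing}.
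\begin{enumerate}
\item[(a)] For every integer $1\le b\le\delta+1-D-T$, there is a linear scheme with
\begin{equation}
\label{eq:ach}
R_i\le\tau_i(D+T+b-1)+\frac{3d_i}{b}\qquad\text{for all } i.
\end{equation}
\item[(b)] Every scheme satisfies, for all $i$,
\begin{align}
R_i&\ge\tau_i(1) &&\text{in the one-shot model},\label{eq:c1}\\
R_i&\ge(1-1/j)\,\tau_i(D-j) &&\text{for integers } 1\le j<D,\label{eq:c2}\\
R_i&\ge\frac{D}{2(D+T)}\,\tau_i(D+T) &&\text{if } D\ge1.\label{eq:c3}
\end{align}
\end{enumerate}
\end{theorem}

\begin{theorem}[Networks with Dropouts]
\label{thm:drop}
Let $D\ge1$ and $m=D+T$. Every network satisfying \eqref{eq:standing} has
\begin{equation}
\label{eq:drop}
\frac{D}{2m}\,\tau(m)\le\Rmax\le\Big(1+\sqrt{3\Delta/m}\Big)^2\tau(m).
\end{equation}
In particular, $\Rmax=\Theta(\tau(D+T))$ when $D=\Omega(\Delta)$. If in addition $T=o(D)$ and $\tau(D)\to\infty$ along a sequence of networks, then for suitable $o(D)$ terms,
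\begin{equation}
\label{eq:sharp}
(1-o(1))\,\tau(D-o(D))\le\Rmax\le(1+o(1))\,\tau(D+o(D)).
\end{equation}
\end{theorem}

\begin{theorem}[Square-Root Law]
\label{thm:sqrt}
In the one-shot model, every network with $\delta\ge2$ has
\[
\Ravg\le\big(K^{1/4}+\sqrt3\big)^2=(1+o(1))\sqrt K.
\]
If it is $d$-regular, then $\Rmax\le\min\{d,K/d\}+1\le\sqrt K+1$. Conversely, there are connected $K$-user networks with $\delta\ge2$ and $\Ravg\ge(1-o(1))\sqrt{K/2}$. For infinitely many $K$, they can be taken regular.
\end{theorem}

\begin{theorem}[Random Networks]
\label{thm:random}
Let each link be present independently with probability $p$, and put $d=pK$. In the one-shot model, the following hold with probability tending to $1$ as $K\to\infty$, both for $R^*=\Rmax$ and for $R^*=\Ravg$.
\begin{enumerate}
\item[(a)] If $d=K^\sigma$ for a fixed $\sigma\in(0,\frac12)$ such that $\frac{1-\sigma}{1-2\sigma}$ is not an integer, then
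\[
R^*=(1+o(1))\,d\Big/\Big\lfloor\frac{1-\sigma}{1-2\sigma}\Big\rfloor .
\]
\item[(b)] If $d=\sqrt K$, then $R^*=(2+o(1))\sqrt K\,\ln\ln K/\ln K$.
\item[(c)] If $d/\sqrt{K\ln K}\to\infty$, then $(1-o(1))/p\le R^*\le(1+o(1))(1/p+1)$. In particular, $R^*=(1+o(1))K/d$ if also $p\to0$.
\end{enumerate}
\end{theorem}

\pf Parts (a) and (b) of Theorem~\ref{thm:cover} are proved in Sections~\ref{sec:scheme} and~\ref{sec:converse}. The other theorems are derived in Section~\ref{sec:eval}. We first explain what the results mean.

\textit{1) Covering as the cost:}
If user $i$ broadcasts a value minus a symbol of $S_{i,h}$, then user $h$ can later remove that mask for any receiver who hears both users. User $h$ need not hear the broadcast itself. We call $h$ a \textit{helper} of $i$. The weight $x_h$ in \eqref{eq:tau} is the size of the share entrusted to $h$, and it is paid once, however many receivers $h$ serves. Each helper combines the masks of all senders before addressing a receiver, which leads to the term $3d_i/b$.

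\textit{2) Impact of density:}
On a ring with $K\ge5$, no helper serves both receivers, so $\tau_i(1)=2$ and \eqref{eq:c1} recovers the converse of~\cite{ring}. On a random network, one masked copy per neighbor remains asymptotically optimal for $\sigma<1/3$. The optimal rate then becomes $d/2,d/3,d/4,\ldots$ as $\sigma$ passes $1/3,2/5,3/7,\ldots$, because enough helpers appear that serve $2,3,4,\ldots$ receivers each. At $p=1/2$, rate $3+o(1)$ suffices although every user has about $K/2$ receivers.

\section{Proposed Scheme}
\label{sec:scheme}

We regard each input as $\ell$ symbols $W_{i,1},\ldots,W_{i,\ell}$ of an extension field $\FF$ of $\FF_q$ with $|\FF|>\ell K^2$. This identification preserves addition. Fix distinct elements $\alpha_1,\ldots,\alpha_K,\theta_1,\ldots,\theta_\ell$ of $\FF$. For $\Jc\subseteq[\ell]$, consider a function
\begin{equation}
\label{eq:cv}
r(z)+\sum_{l\in\Jc}\frac{c_l}{z-\theta_l},\qquad r\in\FF[z],\quad \deg r<m.
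\end{equation}
Its values at any $m+|\Jc|$ of the points $\alpha_h$ determine $r$ and all the $c_l$, because clearing denominators gives a polynomial of degree less than $m+|\Jc|$.

Each key is a long uniform string over $\FF$, and each of its symbols is assigned to one purpose only. A \textit{pad} of users $i,h$ is a fresh symbol of $S_{i,h}$. A \textit{private symbol} of user $i$ is the sum of $K-1$ fresh symbols, one from each of its keys. Since $T\le K-2$, every honest user shares a key with another honest user. Hence the private symbols of honest users and the pads between honest users are i.i.d.\ uniform and independent of $(W_{[K]},Z_\Cc)$.

To prove \eqref{eq:security}, we will fix the values of $W_{[K]}$ and $Z_\Cc$ and show that the law of the messages depends only on $(\Sigma_\Cc,W_\Cc,Z_\Cc)$. The messages of coalition members are functions of $(W_\Cc,Z_\Cc)$, so only honest senders matter.

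\subsection{Motivating Examples}

\begin{example}[Equal Shares]
\label{ex:equal}
\rm
Let $\beta_i$ be the number of users at distance $1$ or $2$ from $i$. We make all of them helpers of $i$. Put $\ell=\delta+1-D-T$. User $i$ forms
\[
f_i(z)=r_i(z)+\sum_{l=1}^{\ell}\frac{W_{i,l}}{z-\theta_l},
\]
where $r_i$ has degree less than $T$ and its $T$ coefficients are private symbols. For each helper $h$, it broadcasts $E_{i,h}=f_i(\alpha_h)-P_{i,h}$, where $P_{i,h}$ is a pad of $i,h$. Set $P_{i,i}=f_i(\alpha_i)$ and $E_{i,i}=0$. In the second round, user $h$ computes
\[
y_{h,k}=\sum_{i\in\Nc_k\cap\Uc_1}P_{i,h},\qquad k\in\Nb_h,
\]
and for each $k\in\Nc_h$ it broadcasts $y_{h,k}$ plus a new pad of $h,k$. The rates satisfy
\begin{equation}
\label{eq:equal}
R_i\le\frac{\beta_i+d_i}{\delta+1-D-T}.
\end{equation}

\textbf{Recovery.}
Let $F_k=\sum_{i\in\Nc_k\cap\Uc_1}f_i$. User $k$ obtains $F_k(\alpha_h)=y_{h,k}+\sum_{i\in\Nc_k\cap\Uc_1}E_{i,h}$ for every $h\in\Nb_k\cap\Uc_2$. These are at least $\delta+1-D=T+\ell$ values. They determine the residues of $F_k$, which are the coordinates of $\Sigma_k$.

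\textbf{Security.}
Choose a set $\Cc'\supseteq\Cc$ of exactly $T$ users. Over all honest $i$, the values $f_i(\alpha_c)$ for $c\in\Cc'$ and the symbols $E_{i,h}$ for honest helpers $h$ are i.i.d.\ uniform, whatever the inputs are. With $(W_\Cc,Z_\Cc)$, they determine the first round. For $k\in\Cc$, they also determine $T$ values of $F_k$. Together with $\Sigma_k$, this determines $F_k$ and hence every $y_{h,k}$. The symbols sent by honest users to honest receivers are one-time padded. This proves \eqref{eq:security}.
\hfill$\lozenge$
\end{example}

\begin{example}[Hypercube]
\rm
In the hypercube of dimension $d\ge2$, $\beta_i=d+\binom d2$. Every $h\ne i$ lies in at most two of the sets $\Nb_k$, $k\in\Nc_i$, so adding the $d$ constraints in \eqref{eq:tau} gives $\tau_i(1)\ge d/2$. By \eqref{eq:c1} and \eqref{eq:equal}, the one-shot rate satisfies $d/2\le\Rmax\le(d+3)/2$.
\hfill$\lozenge$
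\end{example}

\subsection{General Scheme}

Example~\ref{ex:equal} is wasteful when most two-hop neighbors serve few receivers. We therefore let each user choose its own helpers and share sizes. This creates two difficulties. Sums of shares are no longer shares of the sum, so the helpers must convert the different sharings into a common code without knowing who will drop out next. The converted shares then reveal more than the sum, so they must be masked.

We prove the following statement, in which $b$ may depend on the receiver. Theorem~\ref{thm:cover}(a) follows because \eqref{eq:tau} has a rational optimal solution.

\begin{proposition}
\label{prop:scheme}
Assume \eqref{eq:standing}. Let $b_1,\ldots,b_K$ be positive integers and $m_k=D+T+b_k-1$. For each $i$, let $x_i=(x_{i,h})_{h\ne i}$ be a nonnegative rational vector such that
\begin{equation}
\label{eq:hyp}
x_i(\Nb_k\setminus\Ac)\ge1\qquad\text{whenever } k\in\Nc_i,\ i\in\Ac,\ |\Ac|\le m_k.
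\end{equation}
Then there is a linear scheme with $R_i\le|x_i|+\sum_{k\in\Nc_i}3/b_k$ for all $i$.
\end{proposition}

Put $e_k=d_k+1-D-T$. Condition \eqref{eq:hyp} forces $m_k\le d_k$, that is, $b_k\le e_k$. Also $D<e_k$ by \eqref{eq:standing}. Choose $\ell$ divisible by every $b_ke_k$ and such that all $n_{i,h}=\ell x_{i,h}$ are integers. Let $n$ be the largest of these integers, and set $n_{i,i}=n$.

\textbf{Layered shares.}
For each layer $s\in[n]$, user $i$ forms
\begin{equation}
\label{eq:layers}
f_{i,s}(z)=r_{i,s}(z)+\sum_{l=1}^{\ell}\frac{\gamma_{s,l}W_{i,l}}{z-\theta_l},
\end{equation}
where $r_{i,s}$ has degree less than $T$ and its $T$ coefficients are new private symbols. The share associated with $h$ consists of the values $f_{i,s}(\alpha_h)$ for $s\le n_{i,h}$. The next lemma chooses the public constants $\gamma_{s,l}$ and provides the conversion.

\begin{lemma}
\label{lem:convert}
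The $\gamma_{s,l}\in\FF$ can be chosen so that the following holds. For all adjacent $i,k$ and all $l\in[\ell]$, there are constants $\lambda^{i,k,l}_{h,s}\in\FF$ such that
\begin{equation}
\label{eq:convert}
\sum_{h\in\Nb_k}u(\alpha_h)\sum_{s\le n_{i,h}}\lambda^{i,k,l}_{h,s}f_{i,s}(\alpha_h)=u(\theta_l)\,W_{i,l}
\end{equation}
for every polynomial $u$ of degree less than $D+b_k$.
\end{lemma}

\pf Fix $i,k$ and let $a_s=|\{h\in\Nb_k:n_{i,h}\ge s\}|$. Let $\Ac$ consist of $m_k$ members of $\Nb_k$ with the largest $n_{i,h}$, breaking ties so that $i\in\Ac$. Counting by layers and using \eqref{eq:hyp},
\begin{equation}
\label{eq:count}
\sum_s(a_s-m_k)^+=\sum_{h\in\Nb_k\setminus\Ac}n_{i,h}\ge\ell .
\end{equation}
Keep only the layers with $a_s>m_k$. Consider the linear map that takes a vector $w\in\FF^\ell$, and one polynomial $\rho_s$ of degree less than $m_k$ for each kept layer, to the values
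\begin{equation}
\label{eq:map}
\rho_s(\alpha_h)+\sum_{l}\frac{\gamma_{s,l}w_l}{\alpha_h-\theta_l},\qquad s\text{ kept},\quad h\in\Nb_k,\quad n_{i,h}\ge s.
\end{equation}
By \eqref{eq:count}, we can partition $[\ell]$ into sets $\Jc_s$ with $|\Jc_s|\le a_s-m_k$. Suppose that $\gamma_{s,l}=1$ for $l\in\Jc_s$ and $\gamma_{s,l}=0$ otherwise. Then layer $s$ supplies at least $m_k+|\Jc_s|$ values of a function of the form \eqref{eq:cv}, so the map is injective.

Hence some maximal minor of the map is a nonzero polynomial in the $\gamma_{s,l}$, of degree at most $\ell$. The product of these minors over all adjacent ordered pairs $(i,k)$ has degree less than $|\FF|$, so it is nonzero at some point. Fix $\gamma$ to be such a point. All the maps are now injective. Let $\lambda^{i,k,l}_{h,s}$ be the coefficients of a linear form that recovers $w_l$ from \eqref{eq:map}, and set them to zero on discarded layers.

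Finally, let $\deg u<D+b_k$. Division by $z-\theta_l$ gives
\[
u(z)f_{i,s}(z)=\rho_s(z)+\sum_l\frac{\gamma_{s,l}\,u(\theta_l)W_{i,l}}{z-\theta_l},\qquad \deg\rho_s\le(D+b_k-1)+(T-1)<m_k.
\]
Thus the values $u(\alpha_h)f_{i,s}(\alpha_h)$ have the form \eqref{eq:map} with $w_l=u(\theta_l)W_{i,l}$. This proves \eqref{eq:convert}.
\epf

\textbf{Messages.}
For each receiver $k$, divide $[\ell]$ into \textit{blocks} of $b_k$ indices, and group the blocks into \textit{batches} of $e_k$ blocks. Let $\Vm_k$ be the matrix $(\alpha_h^t)$ with rows $0\le t<D+b_k$ and columns $h\in\Nb_k$. In the first round, user $i$ broadcasts two kinds of symbols.
\begin{enumerate}
\item For $h\ne i$ and $s\le n_{i,h}$, it sends $E_{i,h,s}=f_{i,s}(\alpha_h)-P_{i,h,s}$, where $P_{i,h,s}$ is a pad of $i,h$. We set $P_{i,i,s}=f_{i,s}(\alpha_i)$ and $E_{i,i,s}=0$.
\item For each $k\in\Nc_i$ and each batch of $k$, it forms a vector $o^{(i)}\in\FF^{\Nb_k}$ and sends the syndrome $\Vm_ko^{(i)}$. The entry $o^{(i)}_h$ is a new pad of $i,h$ if $h\ne i$, and a new private symbol if $h=i$.
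\end{enumerate}
For the second round, fix a receiver $k$ and a block $\Jc$. Let $t\in\{0,\ldots,e_k-1\}$ be the position of $\Jc$ in its batch. Using the vectors of that batch, define the mask
\begin{equation}
\label{eq:mask}
o=\sum_{i\in\Nc_k\cap\Uc_1}\alpha_i^t\,o^{(i)}.
\end{equation}
For an array $Q=(Q_{i,h,s})$, define $\Phi(Q)\in\FF^{\Nb_k}$ by
\[
\Phi(Q)_h=\sum_{i\in\Nc_k\cap\Uc_1}\ \sum_{l\in\Jc}\ \sum_{s\le n_{i,h}}\lambda^{i,k,l}_{h,s}Q_{i,h,s},
\]
and let $y=\Phi(P)+o$. User $h$ can compute $y_h$ from $(W_h,Z_h)$ and $\Uc_1$. Each $h\in\Nc_k\cap\Uc_1$ broadcasts $y_h$ plus a new pad of $h,k$.

User $i$ sends $\ell|x_i|$ symbols of the first kind. For each $k\in\Nc_i$, it sends $\ell(D+b_k)/(b_ke_k)\le2\ell/b_k$ syndrome symbols and $\ell/b_k$ second-round symbols. This gives the stated rate.

\textbf{Recovery.}
Let $v=\Phi(P)+\Phi(E)$. Summing \eqref{eq:convert} over $i\in\Nc_k\cap\Uc_1$ and $l\in\Jc$ gives
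\begin{equation}
\label{eq:common}
\sum_{h\in\Nb_k}u(\alpha_h)v_h=\sum_{l\in\Jc}u(\theta_l)\,\Sigma_{k,l},\qquad \deg u<D+b_k.
\end{equation}
From the first round, user $k\in\Uc_2$ knows $\Phi(E)$ and $\Vm_ko$. The latter gives $\sum_hu(\alpha_h)o_h$ for every $u$ as in \eqref{eq:common}. After the second round, it knows $v_h+o_h=y_h+\Phi(E)_h$ for all $h\in\Nb_k\cap\Uc_2$. For $l\in\Jc$, it takes
\[
u(z)=\prod_{h\in\Nc_k\setminus\Uc_2}(z-\alpha_h)\prod_{l'\in\Jc\setminus\{l\}}(z-\theta_{l'}).
\]
This polynomial has degree less than $D+b_k$ and vanishes at all missing helpers. User $k$ can therefore evaluate the left side of \eqref{eq:common}. The right side is $u(\theta_l)\Sigma_{k,l}$, and $u(\theta_l)\ne0$.

\textbf{Proof of Security.}
Fix $\Uc_1$, $\Cc$, and the values of $W_{[K]}$ and $Z_\Cc$.

Consider the first round and an honest sender $i$. In each layer, at most $T$ of the symbols $E_{i,h,s}$ have $h\in\Cc$, and the polynomial $r_{i,s}$ makes them i.i.d.\ uniform. Each other transmitted $E_{i,h,s}$ contains its own pad between honest users. So the symbols $E_{i,h,s}$ sent by all honest users are i.i.d.\ uniform. The syndromes use separate randomness and no inputs. Hence the law of the first round depends only on $(W_\Cc,Z_\Cc)$.

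Now condition also on all the $r_{i,s}$, all the $P_{i,h,s}$ and all the syndromes. This fixes the first round. It suffices to show that the conditional law of the second round depends only on the first-round messages and $(\Sigma_\Cc,W_\Cc,Z_\Cc)$. Call a quantity \textit{known} if it is a function of these.

The second-round symbols from honest senders to honest receivers have their own pads. They are uniform and independent of all the other symbols. It remains to treat a receiver $k\in\Cc$. Let $\Fc=\Nb_k\setminus\Cc$, and let $\Oc\subseteq\FF^{\Fc}$ be the kernel of the submatrix $\Vm_{k,\Fc}$ formed by the columns in $\Fc$.

Fix a batch. For honest $i\in\Nc_k\cap\Uc_1$, the restrictions $o^{(i)}_\Fc$ are conditionally independent and uniform on cosets of $\Oc$. Since $k\in\Cc$, there are at least $d_k-D-(T-1)=e_k$ such users $i$. The Vandermonde matrix $(\alpha_i^t)$, with rows $0\le t<e_k$ and these users as columns, has full row rank. Therefore the $e_k$ masks \eqref{eq:mask} of the batch, restricted to $\Fc$, are independent and uniform on cosets of $\Oc$. Different batches and receivers use independent vectors.

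It follows that the vectors $y_\Fc$, over all blocks and all $k\in\Cc$, are independent and that each is uniform on a coset of the corresponding space $\Oc$. The coset is specified by
\[
\Vm_{k,\Fc}\,y_\Fc=\Vm_kv-\Vm_k\Phi(E)+\Vm_ko-\Vm_{k,\Nb_k\cap\Cc}\;y_{\Nb_k\cap\Cc}.
\]
The first term on the right is a function of $\Sigma_k$ by \eqref{eq:common}. The next two are functions of the first round, and the last is a function of $(W_\Cc,Z_\Cc)$. Thus every coset is known. The pads added to $y_\Fc$ belong to $Z_k$ and are known as well. This proves \eqref{eq:security} and Proposition~\ref{prop:scheme}.
\epf

\section{Converse}
\label{sec:converse}

Fix any scheme and a user $i$. Let $\Vc=[K]\setminus\{i\}$ and $S_\Bc=(S_{i,h})_{h\in\Bc}$, and define
\[
g(\Bc)=\frac1L\,I(X_i;S_\Bc\,|\,W_i),\qquad \Bc\subseteq\Vc .
\]
Then $g(\emptyset)=0$, $g$ is nondecreasing, and $g(\Vc)\le R_i$. For $h\notin\Bc$, independence of the keys gives
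\begin{equation}
\label{eq:marg}
\partial_h(\Bc):=g(\Bc\cup\{h\})-g(\Bc)=\frac1L\big[H(S_{i,h})-H(S_{i,h}\,|\,X_i,W_i,S_\Bc)\big].
\end{equation}
This is nondecreasing in $\Bc$, so $g$ is supermodular.

\textit{Proof outline:}
We divide the total $g(\Vc)$ among the users in $\Vc$ and show that the resulting weights, suitably scaled, are feasible for \eqref{eq:tau}. Recovery and security enter only through Lemma~\ref{lem:gap}. The most balanced division gives \eqref{eq:c1} and \eqref{eq:c2}, and the division by a random order gives \eqref{eq:c3}.

\subsection{Recovery and Security at One Receiver}

\begin{lemma}
\label{lem:gap}
Let $k\in\Nc_i$. In the one-shot model, $g(\Nb_k\setminus\{i\})\ge1$. If $D\ge1$, then $g(\Bc)-g(\Cc)\ge1$ whenever
\[
k\in\Bc\subseteq\Nb_k\setminus\{i\},\qquad|\Nb_k\setminus\Bc|\le D,\qquad\Cc\subseteq\Bc,\qquad|\Cc|\le T.
\]
\end{lemma}

\pf In the one-shot model, put $\Bc=\Nb_k\setminus\{i\}$ and $\Cc=\emptyset$. If $D\ge1$, consider $\Uc_2=[K]\setminus(\Nb_k\setminus\Bc)$ and $\Uc_1=\Uc_2\cup\{i\}$. In both cases, $\Sigma_k-W_i$ and everything that user $k$ uses in \eqref{eq:recovery}, apart from $X_i$, are functions of $(W_\Bc,Z_\Bc)$. So $W_i$ is a function of $(X_i,W_\Bc,Z_\Bc)$. The variables in $(W_\Bc,Z_\Bc)$ other than $S_\Bc$ are jointly independent of $(W_i,Z_i)$. Hence
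\begin{equation}
\label{eq:dec}
H(W_i\,|\,X_i,S_\Bc)=0.
\end{equation}
Next we show that
\begin{equation}
\label{eq:hide}
H(W_i\,|\,X_i,S_\Cc)=L.
\end{equation}
In the one-shot model, $W_i$ is independent of $(\Sigma_k,W_k,Z_k)$ because $d_k\ge2$, so \eqref{eq:weak} gives \eqref{eq:hide}. If $D\ge1$, apply \eqref{eq:security} with $\Uc_1=[K]\setminus\{i\}$. No sum then involves $W_i$, so $W_i$ is independent of $(\Sigma_\Cc,W_\Cc,Z_\Cc)$, and \eqref{eq:hide} follows again. Finally, since $S_{\Bc\setminus\Cc}$ is independent of $(W_i,S_\Cc)$,
\[
L\,[g(\Bc)-g(\Cc)]=I(X_i,W_i;S_{\Bc\setminus\Cc}\,|\,S_\Cc)\ge I(W_i;S_{\Bc\setminus\Cc}\,|\,X_i,S_\Cc)=L,
\]
where the last step uses \eqref{eq:dec} and \eqref{eq:hide}.
\epf

\subsection{Balanced Weights}

Consider the vectors $x\in\mathbb R^\Vc$ that satisfy
\begin{equation}
\label{eq:core}
x(\Vc)=g(\Vc),\qquad x(\Bc)\ge g(\Bc)\quad\text{for all }\Bc\subseteq\Vc .
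\end{equation}
They are nonnegative and form a compact set. This set contains the vector $x_h=\partial_h(\{h'\in\Vc:h'<h\})$, because \eqref{eq:marg} is monotone. Choose the vector $x$ in it that minimizes $\sum_hx_h^2$.

\textbf{Proof of \eqref{eq:c1}.}
By Lemma~\ref{lem:gap} and \eqref{eq:core}, $x$ is feasible for $\tau_i(1)$, and $|x|\le R_i$.
\epf

\textbf{Proof of \eqref{eq:c2}.}
Call $\Bc$ \textit{tight} if $x(\Bc)=g(\Bc)$. The sets $\emptyset$ and $\Vc$ are tight, and by supermodularity so are unions and intersections of tight sets. We recall why the level set $\Hc=\{h:x_h>1/j\}$ is tight~\cite{fujishige}. For $h\in\Hc$ and $h'\notin\Hc$, moving a little weight from $h$ to $h'$ would lower the sum of squares. So some tight set contains $h$ but not $h'$. Intersecting over $h'$ and taking the union over $h$ gives $\Hc$. Consequently, for every $\Bc\subseteq\Vc$,
\begin{equation}
\label{eq:light}
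x(\Bc\setminus\Hc)=x(\Bc\cup\Hc)-x(\Hc)\ge g(\Bc\cup\Hc)-g(\Hc)\ge g(\Bc)-g(\Bc\cap\Hc).
\end{equation}

Fix $k\in\Nc_i$ and put $\Nc=\Nb_k\setminus\{i\}$. We claim that deleting any $D-j-1$ members of $\Nc$ leaves weight at least $1-1/j$. If $|\Hc\cap\Nc|\ge D-1$, then at least $j$ members of $\Hc$ remain, and the claim holds.

Otherwise, let $\Qc$ be what remains of $\Nc$ after its $D-1$ heaviest members are deleted. Then $\Qc\cap\Hc=\emptyset$, and it suffices to bound $x(\Qc)$. For $\Bc=\Qc\cup\{k\}$ we have $\Bc\cap\Hc\subseteq\{k\}$, so Lemma~\ref{lem:gap} and \eqref{eq:light} give $x(\Bc\setminus\Hc)\ge1$. The only possible member of $\Bc\setminus\Hc$ outside $\Qc$ is $k$, and in that case $x_k\le1/j$. Hence $x(\Qc)\ge1-1/j$, which proves the claim. For $j\ge2$, the vector $x/(1-1/j)$ is therefore feasible for $\tau_i(D-j)$. For $j=1$, there is nothing to prove.
\epf

\subsection{Weights from a Random Order}

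\textbf{Proof of \eqref{eq:c3}.}
Give the users $h\in\Vc$ independent arrival times $t_h$, uniform on $[0,1]$, and now let
\[
x_h=\EE\,\partial_h(\{h':t_{h'}<t_h\}).
\]
This is the Shapley value of $g$. The increments telescope, so $|x|=g(\Vc)\le R_i$. Put $m=D+T$. Fix $k\in\Nc_i$ and $\Ac\subseteq\Nb_k$ with $i\in\Ac$ and $|\Ac|=m$, and let $\Qc=\Nb_k\setminus\Ac$. It suffices to prove $x(\Qc)\ge D/(2m)$.

Define a set $\Cc\subseteq\Ac\setminus\{i\}$ of $T$ users as follows. If $k\notin\Ac$, take the $T$ earliest members. If $k\in\Ac$, take $k$ and the $T-1$ earliest other members. Let $t_0$ be the latest arrival time in $\Cc$. The set $\Bc=\Cc\cup\Qc$ contains $k$ and omits exactly $D$ members of $\Nb_k$. Lemma~\ref{lem:gap} gives $g(\Cc\cup\Qc)-g(\Cc)\ge1$.

Condition on the arrival times in $\Ac\setminus\{i\}$, which fixes $\Cc$ and $t_0$. For $h\in\Qc$, define
\[
\varphi_h(t)=\EE\,\partial_h\big(\Cc\cup\{h'\in\Qc\setminus\{h\}:t_{h'}<t\}\big).
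\]
This function is nonnegative and nondecreasing. Telescoping over the arrivals in $\Qc$ gives
\[
\sum_{h\in\Qc}\int_0^1\varphi_h(t)\,dt=g(\Cc\cup\Qc)-g(\Cc)\ge1.
\]
When $t_h>t_0$, all of $\Cc$ precedes $h$. By the monotonicity of \eqref{eq:marg}, the conditional expectation of $\partial_h(\{h':t_{h'}<t_h\})$ is thus at least
\[
\int_{t_0}^1\varphi_h(t)\,dt\ge(1-t_0)\int_0^1\varphi_h(t)\,dt .
\]
Summing over $h\in\Qc$ and removing the conditioning gives $x(\Qc)\ge1-\EE t_0$.

The $r$th smallest of the $m-1$ times in $\Ac\setminus\{i\}$ has mean $r/m$. If $k\notin\Ac$, then $\EE t_0=T/m$. If $k\in\Ac$, then $t_0$ has rank $\max\{T,r\}$, where $r$ is the rank of $k$. This rank $r$ is uniform on $[m-1]$ and independent of the order statistics. Hence
\[
m\,\EE t_0=T+\frac{D(D-1)}{2(m-1)}\le T+\frac D2 .
\]
In both cases $x(\Qc)\ge D/(2m)$. This completes the proof of Theorem~\ref{thm:cover}.
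\epf

\section{Evaluation of the Bounds}
\label{sec:eval}

We will twice use the identity
\begin{equation}
\label{eq:opt}
\min_{0<\xi<1}\Big(\frac a{1-\xi}+\frac c\xi\Big)=(\sqrt a+\sqrt c)^2,\qquad a,c>0.
\end{equation}

\subsection{Networks with Dropouts}

\textbf{Proof of Theorem~\ref{thm:drop}.}
The lower bound in \eqref{eq:drop} follows from \eqref{eq:c3}. For the upper bound, write $\tau=\tau(m)$ and let $x$ be optimal for $\tau_i(m)$. At most $m-1$ entries of $x$ exceed $\tau/m$. Lower these entries to $\tau/m$. Feasibility is preserved, since the strongest constraint at a receiver $k$ deletes the $m-1$ largest entries in $\Nb_k\setminus\{i\}$, and these can be taken to include all the lowered ones.

Let $0<\xi<1$ and $b=\lceil\xi m/\tau\rceil$. Deleting $b-1$ further entries removes weight less than $\xi$. Thus $x/(1-\xi)$ satisfies the constraints of \eqref{eq:tau} with $m+b-1$ in place of $m$. As this holds for every $i$, we also have $m+b-1\le\delta$. By \eqref{eq:ach},
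\[
\Rmax\le\frac{\tau}{1-\xi}+\frac{3\Delta\tau}{\xi m},
\]
and \eqref{eq:opt} gives \eqref{eq:drop}. Since $D\le m\le\Delta$, the two sides differ by a bounded factor when $D=\Omega(\Delta)$.

For \eqref{eq:sharp}, note that $\tau(D)\le\Delta^2$, by placing weight $1$ on all users within distance two. So $D\to\infty$. Use \eqref{eq:c2} with $j=\lceil\sqrt D\rceil$, and use \eqref{eq:ach} with $b=\lceil\Delta/\sqrt{\tau(D)}\rceil=o(D)$. This $b$ is eventually admissible by \eqref{eq:standing}, and $3\Delta/b\le3\sqrt{\tau(D)}=o(\tau(D))$.
\epf

\subsection{Worst-Case Networks}

\textbf{Proof of Theorem~\ref{thm:sqrt}.}
Let $0<\xi<1$ and $b_k=\lceil\xi d_k\rceil$. In the one-shot model $m_k=b_k$, and deleting $b_k$ members of $\Nb_k$ leaves more than $(1-\xi)d_k$ members. So \eqref{eq:hyp} holds for
\[
x_{i,h}=\max\Big\{\frac1{d_k+1-b_k}:\ k\in\Nc_i,\ h\in\Nb_k\Big\},\qquad h\ne i,
\]
where an empty maximum is zero. Charge each ordered pair $(i,h)$ with $x_{i,h}>0$ to one $k$ that attains the maximum. Let $M_k$ be the number of pairs charged to $k$. Then $M_k\le d_k^2$ and $\sum_kM_k\le K^2$. By the Cauchy--Schwarz inequality,
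\[
(1-\xi)\sum_i|x_i|\le\sum_k\frac{M_k}{d_k}\le\sum_k\sqrt{M_k}\le K^{3/2}.
\]
Also $\sum_i\sum_{k\in\Nc_i}3/b_k=\sum_k3d_k/b_k\le3K/\xi$. Proposition~\ref{prop:scheme} gives $\Ravg\le\sqrt K/(1-\xi)+3/\xi$, and \eqref{eq:opt} gives the first claim. The claim for regular networks follows from \eqref{eq:equal} and $\beta_i\le\min\{d^2,K\}$.

For the lower bound, take the point--line incidence graph of a projective plane of prime order $r$. It is connected and $(r+1)$-regular, and it has $2(r^2+r+1)$ vertices and girth $6$. For a given large $K$, take the largest prime $r$ for which this number is at most $K$, and use the remaining vertices to subdivide one edge. By the prime number theorem, $r=(1-o(1))\sqrt{K/2}$. For each $i$, the sets $\Nb_k\setminus\{i\}$, $k\in\Nc_i$, are disjoint. Hence $R_i\ge\tau_i(1)\ge d_i$, and the average degree is $(1-o(1))\sqrt{K/2}$.
\epf

\subsection{Random Networks}

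\textbf{Proof of Theorem~\ref{thm:random}.}
In all three cases, Chernoff's bound shows that all degrees are $(1+o(1))d$ with probability tending to $1$. In particular, \eqref{eq:standing} holds. Put $\Lambda=Kp^2$. For $h\ne i$, let
\[
c_{i,h}=|\{k\in\Nc_i:h\in\Nb_k\}|.
\]
This is the sum of a $\mathrm{Bin}(K-2,p^2)$ variable and an independent Bernoulli variable of mean $p$.

In case (c), $\Lambda/\ln K\to\infty$, so $c_{i,h}\le(1+o(1))\Lambda$ for all pairs with probability tending to $1$. Adding the $d_i$ constraints of $\tau_i(1)$ gives $\tau_i(1)\ge(1-o(1))d/\Lambda=(1-o(1))/p$. The upper bound is \eqref{eq:equal} with $\beta_i\le K$.

For the other cases we use two integers $\mu$ and $\nu$. In case (a), let $\mu=\nu=\lfloor\frac{1-\sigma}{1-2\sigma}\rfloor$. In case (b), fix $\varepsilon\in(0,1)$ and let
\[
\mu=\Big\lfloor\frac{(1-\varepsilon)\ln d}{\ln\ln d}\Big\rfloor,\qquad\nu=\Big\lceil\frac{(1+\varepsilon)\ln d}{\ln\ln d}\Big\rceil .
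\]
We show that, with probability tending to $1$,
\begin{equation}
\label{eq:sandwich}
(1-o(1))\,d/\nu\le\Ravg\le\Rmax\le(1+o(1))\,d/\mu .
\end{equation}
This is (a), and letting $\varepsilon\to0$ gives (b).

\textit{Lower bound.}
Call $k\in\Nc_i$ \textit{bad} for $i$ if $\Nb_k$ contains some $h\ne i$ with $c_{i,h}>\nu$. Since $c\le(\nu+1)\binom c{\nu+1}$ for integers $c>\nu$, the expected number of bad receivers for $i$ is at most
\[
(\nu+1)\sum_{h\ne i}\EE\binom{c_{i,h}}{\nu+1}\le(\nu+1)K\Big(\frac{\Lambda^{\nu+1}}{(\nu+1)!}+\frac{p\Lambda^\nu}{\nu!}\Big)=d\,(d+\nu+1)\frac{\Lambda^\nu}{\nu!}.
\]
This is $o(d)$. Indeed, in case (a), $d\Lambda^\nu=K^{\sigma-\nu(1-2\sigma)}$ and $\nu>\sigma/(1-2\sigma)$. In case (b), $\Lambda=1$ and $\nu!=d^{1+\varepsilon+o(1)}$. By Markov's inequality, there are $o(Kd)$ bad pairs $(i,k)$ with probability tending to $1$.

For each $i$, add the constraints of $\tau_i(1)$ over the receivers that are not bad. Each variable appears at most $\nu$ times. Hence $\nu\sum_i\tau_i(1)\ge(1-o(1))Kd$, and \eqref{eq:c1} gives the lower bound in \eqref{eq:sandwich}.

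\textit{Upper bound.}
Fix $i$ and condition on $\Nc_i$, with $d_i=(1+o(1))d$. There are $K'=(1-o(1))K$ users outside $\Nb_i$, and their links to $\Nc_i$ are independent. Call such a user $h$ \textit{useful} if $c_{i,h}\ge\mu$. Let $\pi_0$ be the probability that $h$ is useful. Let $\pi_1\le\pi_0$ be the probability that it is useful and adjacent to a given $k\in\Nc_i$. Then
\[
\pi_1=p\,\Pr\{\mathrm{Bin}(d_i-1,p)\ge\mu-1\},\qquad d_i\pi_1=\EE\big[c_{i,h}\mathbf 1\{c_{i,h}\ge\mu\}\big]\ge\mu\pi_0 .
\]
Bound the binomial tail below by its first term. In case (a), this gives $K'\pi_1=\Omega(d\Lambda^{\mu-1})=\Omega(K^{1-\sigma-\mu(1-2\sigma)})$. The exponent is positive because $\frac{1-\sigma}{1-2\sigma}$ is not an integer. In case (b), it gives $K'\pi_1\ge d\,e^{-O(\mu)}/\mu!=d^{\varepsilon-o(1)}$. In both cases, $K'\pi_1\ge K^{2\kappa}$ for a constant $\kappa>0$ and all large $K$.

By Chernoff's bound and a union bound, the following hold for all $i$ and all $k\in\Nc_i$ with probability tending to $1$. There are $(1+o(1))K'\pi_0$ useful users, and $(1+o(1))K'\pi_1$ of them are adjacent to $k$. Let $b=\lceil K^\kappa\rceil=o(K'\pi_1)$. A common weight $(1+o(1))/(K'\pi_1)$ on the useful users is then feasible for $\tau_i(b)$. Therefore
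\[
\tau_i(b)\le(1+o(1))\,\pi_0/\pi_1\le(1+o(1))\,d/\mu .
\]
Since $3d_i/b=o(d/\mu)$, \eqref{eq:ach} gives the upper bound in \eqref{eq:sandwich}.
\epf

\section{Conclusion}
\label{sec:conclusion}

We bounded the communication rate of TSA with pairwise keys, from above and below, by a local covering program. In the one-shot model, the bounds give a worst-case average rate of $\Theta(\sqrt K)$ and the asymptotically optimal rate of random networks at all noncritical polynomial densities. In the two-round model, they determine the rate of every network satisfying \eqref{eq:standing} up to a constant factor, provided that the number of dropouts is proportional to the maximum degree.

We have not determined the one-shot rate of every individual graph. The constant in the square-root law, which lies between $1/\sqrt2$ and $1$, also remains open, as does the additive gap of one symbol for random networks of constant density.

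\begin{thebibliography}{99}
\small

\bibitem{bonawitz} K.~Bonawitz \textit{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \textit{Proc. ACM CCS}, 2017, pp.~1175--1191.

\bibitem{zhaosun} Y.~Zhao and H.~Sun, ``Information theoretic secure aggregation with user dropouts,'' \textit{IEEE Trans. Inf. Theory}, vol.~68, no.~11, pp.~7471--7484, 2022.

\bibitem{lidrop} Z.~Li, X.~Zhang, Y.~Zhao, H.~Yu, and G.~Caire, ``Information-theoretic decentralized secure aggregation with user dropouts,'' arXiv:2605.22261, 2026.

\bibitem{wan} K.~Wan, H.~Sun, M.~Ji, T.~Mi, and G.~Caire, ``The capacity region of information theoretic secure aggregation with uncoded groupwise keys,'' \textit{IEEE Trans. Inf. Theory}, 2024; arXiv:2310.09889.

\bibitem{regular} X.~Zhang, Z.~Li, H.~Yu, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Information-theoretic secure aggregation over regular graphs,'' arXiv:2601.19183, 2026.

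\bibitem{ring} X.~Zhang, H.~Yu, Z.~Li, Y.~Zhao, and G.~Caire, ``Optimal communication rate of secure aggregation over ring networks with pairwise keys,'' arXiv:2605.01849, 2026.

\bibitem{fy} M.~Franklin and M.~Yung, ``Communication complexity of secure computation,'' in \textit{Proc. ACM STOC}, 1992, pp.~699--710.

\bibitem{light} J.~So \textit{et al.}, ``LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning,'' \textit{Proc. Machine Learning and Systems}, vol.~4, pp.~694--720, 2022.

\bibitem{swift} T.~Jahani-Nezhad, M.~A. Maddah-Ali, S.~Li, and G.~Caire, ``SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning,'' \textit{IEEE J. Sel. Areas Commun.}, vol.~41, no.~4, pp.~977--989, 2023.

\bibitem{csa} Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \textit{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5783--5798, 2019.

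\bibitem{dn} I.~Damg{\aa}rd and J.~B. Nielsen, ``Scalable and unconditionally secure multiparty computation,'' in \textit{Proc. CRYPTO}, 2007, pp.~572--590.

\bibitem{shapley} L.~S. Shapley, ``Cores of convex games,'' \textit{Int. J. Game Theory}, vol.~1, pp.~11--26, 1971.

\bibitem{fujishige} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \textit{Math. Oper. Res.}, vol.~5, no.~2, pp.~186--196, 1980.

\end{thebibliography}

\end{document}
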